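# A Short Proof of the Exact Finite Smoothing Principle for Support Vector Machines and Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the exact finite smoothing principle of Tang, Zhang and Wang (2024), which recovers a penalized support vector machine (SVM) or quantile regression fit from a smoothed problem with linear constraints. The published proof matches two systems of Karush–Kuhn–Tucker (KKT) conditions and obtains the constraints from a fixed-point iteration. We replace both steps by one inequality: on the constraint set, the exact solution minimizes the original objective and the smoothing error at the same time. The proof uses no multipliers, derivatives or convexity, and it gives the largest possible range of the smoothing parameter. A second short argument shows that every fixed point of the iteration is exact, and it extends to problems with several minimizers.

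## 1. Introduction

SVM (Cortes & Vapnik, 1995) and quantile regression (Koenker & Bassett, 1978) are standard tools for high-dimensional data. Each minimizes a loss with a kink, at which coordinate descent can stall. Rounding off the kink removes this obstacle but generally moves the minimizer. Finite smoothing methods recover the original minimizer while keeping the smoothing parameter positive.

This idea was developed by Madsen & Nielsen (1993) and Pınar (2004) for $\ell_1$ estimation, by Chen (2007) for quantile regression, and by Wang & Zou (2022) for SVM. Tang, Zhang & Wang (2024), hereafter TZW, treated sparse penalized SVM and quantile regression together. Their main theorem, Theorem 2.3, states that the smoothed problem has the exact solution once a suitable set of residuals is constrained to vanish. Tang, Gu & Wang (2024) gave a kernel version, together with a subdifferential criterion for other smoothed losses. A related theory of perturbations that preserve minimizers, based on Lagrange multipliers, is due to Friedlander & Tseng (2007).

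The proof in TZW has two parts. The constraint set is first obtained by iterating a localization result, their Theorem 2.4. The KKT system of the constrained smoothed problem is then converted, by comparing derivatives with subgradients, into the KKT system of an auxiliary constrained non-smooth problem. The solution of that problem is finally compared with the original one. This is the proof against which we measure simplicity. We know of no simpler one, although we have not examined the proofs of Wang & Zou (2022) or the supplement of Tang, Gu & Wang (2024).

This work proves the theorem without either part. The smoothing error of one observation is a nonnegative bump centered at the kink. The constraints hold some of these bumps constant, and all the others vanish at the exact solution. Up to a constant, the smoothed objective therefore lies above the original objective on the constraint set and touches it at the minimizer. Touching upper bounds are familiar from the majorization-minimization principle (Hunter & Lange, 2004). Our contribution is the observation that the exact finite smoothing principle reduces to such a bound.

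Section 2 states the principle and its algorithmic form, first for SVM and then for quantile regression. Section 3 treats problems with several minimizers, and Section 4 concludes. All proofs are in the appendix, where Section A.1 contains the entire proof of the main theorem.

## 2. Finite Smoothing Algorithm

### 2.1. Motivation

Let $\mathbf x_i\in\mathbb R^p$ and $y_i\in\{-1,1\}$ for $i=1,\dots,n$. For $b=(\beta_0,\boldsymbol\beta)\in\mathbb R^{p+1}$, define the residuals
$$r_i(b)=1-y_i(\beta_0+\mathbf x_i^\top\boldsymbol\beta).$$
The penalized SVM minimizes
$$G(b)=\frac1n\sum_{i=1}^n\big(r_i(b)\big)_++P(\boldsymbol\beta),\qquad P(\boldsymbol\beta)=\lambda_1\|\boldsymbol\omega\circ\boldsymbol\beta\|_1+\frac{\lambda_2}{2}\|\boldsymbol\beta\|_2^2,$$
where $t_+=\max\{t,0\}$ and $\lambda_1,\lambda_2\ge0$.

For $\delta>0$, the smoothed objective $G^\delta$ replaces $t_+$ by $(t+\delta)^2/(4\delta)$ when $|t|\le\delta$ and leaves it unchanged elsewhere. Since $t_+=(t+|t|)/2$,
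$$\frac{(t+\delta)^2}{4\delta}-t_+=\frac{(\delta-|t|)^2}{4\delta}.$$
Hence
$$G^\delta=G+D,\qquad D(b)=\frac1{4n\delta}\sum_{i=1}^n\big(\delta-|r_i(b)|\big)_+^2\in[0,\delta/4].\tag{1}$$
The bound $0\le D\le\delta/4$ appears in TZW. Our proof rests on the individual terms of $D$.

### 2.2. Exact Finite Smoothing Principle

For $S\subseteq\{1,\dots,n\}$, consider the problem
$$\text{minimize } G^\delta(b)\quad\text{over}\quad A(S)=\{b: r_i(b)=0\text{ for all }i\in S\}.\tag{2}$$
The observations within the smoothing band at $b$ form the set
$$B(b)=\{i:|r_i(b)|\le\delta\}.$$
Let $\widehat b$ minimize $G$. Following TZW, put
$$S^\star=\{i:r_i(\widehat b)=0\},\qquad \delta_0=\min_{i\notin S^\star}|r_i(\widehat b)|>0,$$
$$\eta=\inf\Big\{G(b)-G(\widehat b):\ \max_i|r_i(b)-r_i(\widehat b)|\ge\delta_0/2\Big\},\qquad \delta^\sharp=\min\{\delta_0/2,\,4\eta\}.$$
A minimum or infimum over the empty set is $+\infty$.

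Theorem 2.3 of TZW asserts that for each $\delta\in(0,\delta^\sharp)$ there is a set $\widehat S\subseteq S^\star$ such that the solution $\widehat b^\delta$ of (2) with $S=\widehat S$ satisfies
$$B(\widehat b^\delta)=\widehat S\qquad\text{and}\qquad\widehat b^\delta=\widehat b.\tag{3}$$
That formulation treats the minimizer of $G$ as unique. The following theorem contains it, because $\delta^\sharp\le\delta_0/2$, and also says what holds without uniqueness.

**Theorem 2.1.** *Let $0<\delta<\delta_0$ and take $S=S^\star$. Then $\widehat b$ solves (2), $B(\widehat b)=S^\star$, and every solution of (2) minimizes $G$. In particular, if $\widehat b$ is the unique minimizer of $G$, then it is the unique solution of (2), and (3) holds with $\widehat S=S^\star$.*

Nothing is lost by choosing $\widehat S=S^\star$. Any $\widehat S\subseteq S^\star$ satisfying (3) has $\widehat S=B(\widehat b)\supseteq S^\star$, so no other choice is possible. Tang, Gu & Wang (2024) also note this equality. The range of $\delta$ is sharp as well: if $\delta\ge\delta_0$, then $B(\widehat b)\not\subseteq S^\star$ and the assertion fails.

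The proof uses no property of $P$. Theorem 2.1 therefore also holds for global minimizers under non-convex penalties such as SCAD and MCP.

In computation, $S^\star$ is unknown. TZW search for it by starting from $S_0=\emptyset$ and repeating
$$b_k\text{ solves (2) with }S=S_k,\qquad S_{k+1}=B(b_k),\tag{4}$$
until $S_{k+1}=S_k$. Their argument also shows that this search returns an exact solution. The next theorem recovers that conclusion, independently of Theorem 2.1.

**Theorem 2.2.** *Let $\delta>0$ and $S\subseteq S^\star$, and let $\widetilde b$ be any solution of (2).*

*(a) If $B(\widetilde b)=S$, then $\widetilde b$ minimizes $G$.*

*(b) If $\delta<\delta^\sharp$, then $S\subseteq B(\widetilde b)\subseteq S^\star$.*

*Consequently, for $\delta<\delta^\sharp$, iteration (4) stops at a minimizer of $G$ after solving at most $|S^\star|+1$ problems.*

Part (a) is the statement that TZW prove by KKT conditions. We obtain it from (1) and the textbook argument that a local minimum of a convex function is global. Part (b) is their Theorem 2.4, and the proof we include is theirs in condensed form.

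### 2.3. Quantile Regression

For real responses and $\tau\in(0,1)$, take $r_i(b)=y_i-\beta_0-\mathbf x_i^\top\boldsymbol\beta$. In the definition of $G$, replace $t_+$ by the check loss
$$\rho_\tau(t)=t_++(\tau-1)t.$$
The smoothed check loss of TZW agrees with $\rho_\tau$ for $|t|>\delta$. For $|t|\le\delta$ it equals
$$\frac{t^2}{4\delta}+\Big(\tau-\frac12\Big)t+\frac\delta4=\frac{(t+\delta)^2}{4\delta}+(\tau-1)t.$$
The same linear term has been added to both losses, so (1) is unchanged. All three theorems of this paper and their proofs apply verbatim. In particular, they give Theorems C.2 and C.3 of TZW.

## 3. Finite Termination without Uniqueness

An SVM solution need not be unique (Burges & Crisp, 1999), and the interval $(0,\delta^\sharp)$ can then be empty. For example, take $n=2$, $\mathbf x_1=\mathbf x_2=\mathbf 0$, opposite labels and $\lambda_2>0$. The minimizers are the points $(\beta_0,\mathbf 0)$ with $|\beta_0|\le1$. For every choice of $\widehat b$, we have $\delta_0\le2$, and another minimizer has an intercept at distance at least $1$. Thus $\eta=0$.

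Theorem 2.2(a) places no restriction on $\delta$, so it can still be used in this situation. The following extension is not needed for the results of Section 2.

**Theorem 3.1.** *For any data and any $\lambda_1,\lambda_2\ge0$, there is $\delta^\flat>0$ with the following property. For $0<\delta<\delta^\flat$, iteration (4) is well defined and stops at a minimizer of $G$ after solving at most $n+1$ problems, whichever solutions $b_k$ are selected.*

Restarting (4) at $\delta=1,1/4,1/16,\dots$ therefore reaches an exact solution after finitely many stages. Here a stage is abandoned if its constraints become infeasible, which cannot happen once $\delta<\delta^\flat$.

## 4. Conclusion and Discussion

The exact finite smoothing principle follows from identity (1) and a single comparison of function values. It holds precisely for $\delta<\delta_0$, whatever the penalty. Convexity and the growth constant $\eta$ enter only in the search for the constraint set.

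Like the principle itself, our results concern exact solutions of (2). We make no claim about the convergence rate of the coordinate descent solver, which TZW study separately.

## References

Burges, C. J. C. and Crisp, D. J. Uniqueness of the SVM solution. *Advances in Neural Information Processing Systems*, 12, 1999.

Chen, C. A finite smoothing algorithm for quantile regression. *Journal of Computational and Graphical Statistics*, 16(1):136–164, 2007.

Cortes, C. and Vapnik, V. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

Friedlander, M. P. and Tseng, P. Exact regularization of convex programs. *SIAM Journal on Optimization*, 18(4):1326–1350, 2007.

Hunter, D. R. and Lange, K. A tutorial on MM algorithms. *The American Statistician*, 58(1):30–37, 2004.

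Koenker, R. and Bassett, G. Regression quantiles. *Econometrica*, 46(1):33–50, 1978.

Madsen, K. and Nielsen, H. B. A finite smoothing algorithm for linear $\ell_1$ estimation. *SIAM Journal on Optimization*, 3(2):223–235, 1993.

Pınar, M. Ç. Finite computation of the $\ell_1$ estimator from Huber's M-estimator in linear regression. *Computing*, 2004.

Tang, Q., Gu, Y., and Wang, B. fastkqr: A fast algorithm for kernel quantile regression. arXiv:2408.05393, 2024.

Tang, Q., Zhang, Y., and Wang, B. Finite smoothing algorithm for high-dimensional support vector machines and quantile regression. In *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235, 2024.

Wang, B. and Zou, H. Fast and exact leave-one-out analysis of large-margin classifiers. *Technometrics*, 64(3):291–298, 2022.

## A. Technical Proofs

### A.1. Proof of Theorem 2.1

*Proof.* Since $\delta<\delta_0$, we have $B(\widehat b)=S^\star$. On $A(S^\star)$, the terms of $D$ with $i\in S^\star$ are constant. The other terms are nonnegative and vanish at $\widehat b$. Hence every $b\in A(S^\star)$ has $D(b)\ge D(\widehat b)$, and (1) gives
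$$G^\delta(b)-G^\delta(\widehat b)\ \ge\ G(b)-G(\widehat b)\ \ge\ 0.$$
Thus $\widehat b\in A(S^\star)$ solves (2). If $b$ is any solution, the left side is zero, so $G(b)=G(\widehat b)$. ∎

### A.2. Proof of Theorem 2.2

*Proof.* Since $S\subseteq S^\star$, both $\widetilde b$ and $\widehat b$ lie in the affine space $A(S)$.

(a) Let $b^{(t)}=(1-t)\widetilde b+t\widehat b\in A(S)$. For small $t\in(0,1)$, the inequalities $|r_i|>\delta$ for $i\notin S$ persist at $b^{(t)}$, so $D(b^{(t)})=D(\widetilde b)$. The optimality of $\widetilde b$ and the convexity of $G$ then give
$$G(\widetilde b)\le G(b^{(t)})\le(1-t)G(\widetilde b)+tG(\widehat b).$$
Hence $G(\widetilde b)\le G(\widehat b)$.

(b) The constraints give $S\subseteq B(\widetilde b)$. By (1), for every $\delta>0$,
$$G(\widetilde b)\le G^\delta(\widetilde b)\le G^\delta(\widehat b)\le G(\widehat b)+\delta/4.\tag{5}$$
As $\delta/4<\eta$, the definition of $\eta$ forces $|r_i(\widetilde b)-r_i(\widehat b)|<\delta_0/2$ for all $i$. For $i\notin S^\star$ this yields $|r_i(\widetilde b)|>\delta_0/2>\delta$, so $B(\widetilde b)\subseteq S^\star$.

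By (b), the sets in (4) increase within $S^\star$, so they grow at most $|S^\star|$ times. When they stop growing, (a) applies. ∎

### A.3. Proof of Theorem 3.1

We use the theorem of Frank & Wolfe (1956): a polynomial of degree at most two that is bounded below on a nonempty polyhedron attains its infimum there.

For nonempty $T\subseteq\{1,\dots,n\}$, put
$$F_T(b)=G(b)-\inf G+\max_{i\in T}|r_i(b)|.$$
Each of $G$, $G^\delta$ and $F_T$ is nonnegative. Each is also a polynomial of degree at most two on every member of a finite family of polyhedra covering $\mathbb R^{p+1}$. These functions therefore attain their infima on every nonempty affine subspace. In particular, $G$ has a minimizer, and (2) has a solution whenever it is feasible.

*Proof.* Call $T$ *admissible* if $A(T)$ contains a minimizer of $G$. The empty set is admissible. If $T$ is not admissible, then $F_T$ never vanishes, so $\min F_T>0$. Let $\kappa>0$ be the least of these finitely many minima, with $\kappa=+\infty$ if every set is admissible. Set $\delta^\flat=4\kappa/5$ and let $0<\delta<\delta^\flat$.

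Suppose that $S_k$ is admissible. Then $b_k$ exists. Choose a minimizer $\widehat b\in A(S_k)$, so that $S_k\subseteq S^\star$ for this choice. Inequality (5) gives $G(b_k)-\inf G\le\delta/4$. If $S_{k+1}=B(b_k)$ is nonempty, it follows that
$$F_{S_{k+1}}(b_k)\le\delta/4+\delta<\kappa.$$
Thus $S_{k+1}$ is admissible, whether or not it is empty.

By induction, every $S_k$ is admissible. Since $S_k\subseteq S_{k+1}\subseteq\{1,\dots,n\}$, we have $S_{k+1}=S_k$ for some $k\le n$. Theorem 2.2(a), applied with a minimizer $\widehat b\in A(S_k)$, shows that $b_k$ minimizes $G$. ∎
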